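\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{On the Rate of Approach to the Infinite Swapping Limit\\ for Parallel Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
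Infinite swapping is the limit of parallel tempering as the swap rate $a$ grows without bound. Dupuis, Liu, Plattner and Doll justified it by a large deviation principle that is uniform in $a$. Their theorem concerns two temperatures and reversible Feller jump dynamics with bounded densities, and it has no error estimate. We prove a quantitative version for any number of temperatures and a general class of swap rules. For reversible ergodic jump dynamics on a Polish space, with no regularity assumption, the large deviation asymptotics at swap rate $a$ are within $O(1/a)$ of those of infinite swapping. The constant does not depend on the potential, the dimension or the dynamics. For bounded potentials we compare the two schemes on finite time intervals under arbitrary jump dynamics, which removes the need for reversibility. We compute the coefficient of $1/a$, showing that this order is optimal. The uniform principle and the expansion are also proved for diffusions on $\R^d$.
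\end{abstract}

\section{Introduction}

Averages with respect to a Gibbs distribution $\mu_1(dx)\propto e^{-V(x)/\tau_1}dx$ are commonly estimated from the empirical measure of a Markov process that preserves $\mu_1$. If $V$ has several deep wells and $\tau_1$ is small, the process seldom passes from one well to another and the estimate converges slowly. Parallel tempering \cite{ED,Gey} addresses this by running further copies at higher temperatures and letting the copies exchange locations.

To fix ideas, consider two temperatures and jump dynamics. Let the kernel $\alpha_i$ be reversible for the Gibbs distribution $\mu_i$ at temperature $\tau_i$. Put $\alpha=\alpha_1\otimes\alpha_2$, and let $\pi$ be the density of $\mu=\mu_1\times\mu_2$. Parallel tempering with swap rate $a$ has the generator
\[
\int[h(y)-h(x)]\,\alpha(x,dy)+a\left(1\wedge\frac{\pi(x_2,x_1)}{\pi(x_1,x_2)}\right)[h(x_2,x_1)-h(x_1,x_2)].
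\]
Let $\eta^a_T$ be its empirical measure on $[0,T]$. Dupuis, Liu, Plattner and Doll \cite{DLPD} observed that the large deviation rate of $\eta_T^a$ increases with $a$, and they constructed a scheme $\eta^\infty_T$ corresponding to $a=\infty$. Their main result \cite[Theorem 4.1]{DLPD} is a \emph{uniform} large deviation principle (LDP): whenever $a_T\to\infty$, the measures $\eta_T^{a_T}$ obey the same LDP as $\eta^\infty_T$. At a measure $\theta\mu$ with $\theta(x_1,x_2)=\theta(x_2,x_1)$ the rate is
\begin{equation}\label{eq:rate}
1-\iint\sqrt{\theta(x)\theta(y)}\,\mu(dx)\alpha(x,dy).
\end{equation}

That theorem does not say how large $a$ must be. It is proved for two temperatures on a compact set. The kernels must be reversible and Feller with bounded Lebesgue densities, which excludes Metropolis kernels with rejections. The analogue for diffusions is formulated in \cite[Section 2.4]{DLPD}, but its proof is omitted.

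Later work has treated the limits in $T$ and $a$ separately. LDPs for a fixed jump process are proved in \cite{DL}, and without reversibility in \cite{BB}. A general theory for a fixed reversible process is in \cite{Wu}. Rate functions for tempering at a fixed, finite or infinite, swap rate are studied in \cite{CCDPW,DDN,LV}, and the low temperature behavior of infinite swapping in \cite{DW}. D\'iaz-P\'erez and Mulet \cite{DM} prove weak convergence as $a\to\infty$ on bounded time intervals, for general dynamics and any connected graph of swaps. As far as we know, \cite[Theorem 4.1]{DLPD} is still the only large deviation result for the joint limit.

This paper has three aims. The first is to compare finite and infinite swapping directly, at the exponential scale and for finite $T$. Let $\eps$ be the time the swaps need to equilibrate when the other motion is frozen, so that $\eps$ is of order $1/a$. For bounded $V$, Theorem \ref{thm:finite} shows that the normalized logarithmic Laplace functionals of the two schemes differ by $O(\eps+\sqrt{\eps/T})$. Nothing is assumed about the kernel $\alpha$. The uniform LDP therefore holds exactly when the LDP for infinite swapping does. The difficulty is that about $\eps T$ of the intervals between jumps are too short for the swaps to equilibrate, and a rare event might exploit them. We control their effect, under an arbitrary Lipschitz tilt, by an estimate on the simplex of holding times.

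The second aim is to remove the regularity assumptions in the reversible case. Theorem \ref{thm:ldp} gives the uniform LDP for every reversible ergodic kernel, every measurable potential and any number of temperatures. The error is $O(\eps)$ with an absolute constant. The third aim is to show that this order is exact and to include diffusions, which is done in Theorems \ref{thm:diff} and \ref{thm:exp}.

The paper is arranged as follows. Section \ref{sec:model} sets up the jump models. Section \ref{sec:ldp} states the uniform estimates, and gives two examples in which the conclusions fail once a hypothesis is dropped. Section \ref{sec:diff} treats diffusions and the first order correction. The proofs of the theorems are in an appendix.

\section{Jump Markov models with multiple temperatures}\label{sec:model}

\subsection{Model setup}

Let $\cX$ be a Polish space with a $\sigma$-finite measure $m$, and let $\pi_1,\dots,\pi_K$ be strictly positive measurable probability densities. Put $S=\cX^K$, $\pi(x)=\prod_i\pi_i(x_i)$ and $\mu=\pi\,m^{\otimes K}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\nu f$ for $\int f\,d\nu$. The space $\cP(S)$ of probability measures carries the weak topology unless another is named. An LDP always has speed $T$ and a rate function with compact level sets.

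For a permutation $\sigma\in S_K$ let $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(K)})$. The \emph{orbit} of $x$ is $[x]=\{x_\sigma:\sigma\in S_K\}$, and a function is \emph{symmetric} if it is constant on orbits. Define
\[
w(x)=\frac{\pi(x)}{\sum_\sigma\pi(x_\sigma)},\qquad
\Pi(x,\cdot)=\sum_\sigma w(x_\sigma)\delta_{x_\sigma},\qquad
w_*=\inf_x w(x).
\]
On $L^2(\mu)$ the kernel $\Pi$ is the orthogonal projection onto the symmetric functions. If $\pi_i\propto e^{-V/\tau_i}$ with $V$ bounded, then $w_*>0$.

The dynamics without swaps are given by a probability kernel $\alpha$ on $S$, applied at the points $s_1<s_2<\cdots$ of a Poisson process of rate one. We set $s_0=0$. The kernel need not be a product. Bounded state dependent jump rates are included, by rescaling time and letting $\alpha$ hold with positive probability.

\subsection{Finite swapping models}

\begin{definition}
A \emph{swap mechanism} is a measurable Markov family on $S$, possibly inhomogeneous in time, with right continuous, piecewise constant paths that stay in the orbit of their starting point, and whose transition kernels satisfy $\Pi M_{s,t}=\Pi$. It belongs to the class $\cM_\eps$ if
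\begin{equation}\label{eq:minor}
M_{s,s+\eps}(x,\cdot)\ge\tfrac12\Pi(x,\cdot)\qquad\text{for all }s\ge0,\ x\in S.
\end{equation}
\end{definition}

Given $M$ and an initial distribution $\lambda$, the tempering process $X$ is built as follows. Draw $x^0$ from $\lambda$. On $[s_i,s_{i+1})$ let $X$ follow a copy $\xi_i$ of the mechanism started from $x^i$ at time $s_i$. Then draw $x^{i+1}$ from $\alpha(\xi_i(s_{i+1}),\cdot)$. The empirical measure is
\[
\eta^M_T=\frac1T\int_0^T\delta_{X(t)}\,dt.
\]

\begin{example}\label{ex:two}
Let $K=2$, with $\pi_1,\pi_2$ arbitrary, and attempt Metropolis swaps at rate $a$. On an orbit with two points one of the two acceptance probabilities equals one. Hence $M_{s,s+t}\ge(1-e^{-at})\Pi$, and we can take $\eps=(\log2)/a$. This is the model of \cite[Section 4]{DLPD}.
\end{example}

\begin{example}\label{ex:adj}
Let $\pi_i\propto e^{-V/\tau_i}$ with $\tau_1<\dots<\tau_K$. Write $x^{(i)}$ for $x$ with coordinates $i$ and $i+1$ exchanged, and let $M_{s,s+t}=e^{atQ}$, where
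\[
Qh(x)=\sum_{i<K}g_i(x)[h(x^{(i)})-h(x)],\qquad g_i(x)=1\wedge\frac{\pi(x^{(i)})}{\pi(x)}.
\]
We write $\eta^a_T$ for the resulting empirical measure. Here one can take $\eps=C_K/a$, where $C_K$ depends only on $K$.

To see this, fix an arrangement $x^*\in[x]$ with nondecreasing energies. Bubble sort leads from any $y\in[x]$ to $x^*$ by at most $K^2$ adjacent swaps, each accepted with probability one. So $e^Q(y,x^*)\ge c_K>0$. Reversibility gives $e^Q(x^*,y)\ge c_K\Pi(x,y)$, and hence $e^{2Q}\ge c_K^2\Pi$. Iterating, $e^{2kQ}\ge[1-(1-c_K^2)^k]\Pi$.
\end{example}

\begin{example}
For the same densities, take two partitions of $\{1,\dots,K\}$ into intervals such that every adjacent pair lies in a block of one of them. Let $\Pi_A$ and $\Pi_B$ rearrange the coordinates within the respective blocks, with probabilities proportional to $\pi$. These are the handoff steps of \cite[Section 6.2]{DLPD}. Apply them alternately at times $h,2h,\dots$. Each step sorts its blocks with probability at least $1/K!$. Thus $(\Pi_A\Pi_B)^{K^2}$ and its adjoint both reach $x^*$ with probability bounded below in terms of $K$. The previous argument gives $\eps=C_Kh$.
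\end{example}

\subsection{Infinite swapping limit}

Let $\{x^i\}$ be a Markov chain with initial distribution $\lambda$ and kernel $\Pi\alpha$, independent of the Poisson process. Let $Y(t)=x^i$ on $[s_i,s_{i+1})$. The infinite swapping estimate is
\begin{equation}\label{eq:ins}
\eta^\infty_T=\frac1T\int_0^T\Pi(Y(t),\cdot)\,dt.
\end{equation}
It depends on $Y$ only through its orbits. The chain used in \cite[Sections 4.3 and 5.2]{DLPD} and the chain with kernel $\Pi\alpha\Pi$ move between orbits in the same way as $\{x^i\}$. All three therefore give the same law for $\eta_T^\infty$.

\section{Uniform large deviations for jump Markov processes}\label{sec:ldp}

Let $H$ be a separable Hilbert space and let $f:S\to H$ be measurable with $|f|\le1$. Let $\varphi:H\to\R$ be Lipschitz with constant $L\ge1$. For a mechanism $M$, or for $M=\infty$, define
\[
G^M_T=-\frac1T\log E\exp\{-T\varphi(\eta^M_Tf)\}.
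\]
The empirical measure itself is covered by the choice
\begin{equation}\label{eq:embed}
f=(2^{-k}f_k)_{k\ge1}:S\to\ell^2,
\end{equation}
where $\{f_k\}$ is a convergence determining sequence of continuous functions bounded by one. In that case $\nu\mapsto\nu f$ is a homeomorphism of $\cP(S)$ onto its image. Throughout, $C$ denotes an absolute constant whose value may change.

\subsection{Comparison on a finite time interval}

\begin{theorem}\label{thm:finite}
For every kernel $\alpha$, every initial distribution, every $\eps>0$, every $M\in\cM_\eps$ and every $T\ge1$,
\begin{equation}\label{eq:upper}
G^M_T\le G^\infty_T+CL^2\eps+CL\sqrt{\eps/T}.
\end{equation}
If $w_*>0$, then also
\begin{equation}\label{eq:lower}
G^M_T\ge G^\infty_T-CL^2\eps/w_*-CL\sqrt{\eps/T}.
\end{equation}
\end{theorem}

The kernel need not be reversible, irreducible or Feller, and it need not preserve $\mu$. Call a family $\{M_T\}$ \emph{fast} if $M_T\in\cM_{\eps_T}\cup\{\infty\}$ for some $\eps_T\to0$.

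\begin{corollary}\label{cor:nonrev}
Let $\{M_T\}$ be fast.
\begin{enumerate}
\item[(a)] If $w_*>0$, then $\{\eta_T^{M_T}\}$ satisfies an LDP if and only if $\{\eta^\infty_T\}$ does, and the rate functions agree.
\item[(b)] Let $\cX$ be compact, let $m$ be finite with full support, and let the $\pi_i$ be continuous. Suppose $\alpha$ has a continuous, strictly positive density with respect to $m^{\otimes K}$. Then from every starting point $\{\eta_T^{M_T}\}$ satisfies the LDP with rate function
\[
\hat I(\nu)=\sup_u\int\Big(1-\frac{\alpha u}{u}\Big)d\nu\quad\text{if }\nu\Pi=\nu,\qquad \hat I(\nu)=\infty\quad\text{otherwise}.
\]
The supremum is over continuous symmetric functions $u>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $f$ as in \eqref{eq:embed} and use the metric $d(\nu,\nu')=|\nu f-\nu'f|$. Suppose one of the two families satisfies the LDP with rate function $\hat I$, and call the other one $\eta_T$. By Varadhan's lemma and Theorem \ref{thm:finite}, for every nonempty set $F$ and every $j\ge1$,
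\[
-\frac1T\log Ee^{-Tj\,d(\eta_T,F)}\to\inf_\nu[j\,d(\nu,F)+\hat I(\nu)].
\]
The expectation is at least $P\{\eta_T\in F\}$. For closed $F$ the right side tends to $\inf_F\hat I$ as $j\to\infty$, which gives the upper bound. For $F=\{\nu\}$ the expectation is at most $P\{d(\eta_T,\nu)<\delta\}+e^{-Tj\delta}$, and taking $j$ large gives the lower bound. This proves (a).

For (b) we use \cite[Corollary 2.4]{BB}. It applies to a rate one jump process on a compact metric space whose kernel $P$ has a continuous, strictly positive density with respect to a probability measure of full support. It gives the LDP for the empirical measure from every starting point, with rate function $\gamma\mapsto\sup_u\int(1-Pu/u)\,d\gamma$, the supremum being over continuous $u>0$. The process $[Y(t)]$ on the space of orbits is of this type. The measure $\eta^\infty_T$ is the image of its empirical measure under $\gamma\mapsto\gamma\Pi$, a continuous bijection onto $\{\nu:\nu\Pi=\nu\}$. The contraction principle and part (a) complete the proof.
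\end{proof}

\subsection{Reversible dynamics}

For reversible kernels no lower bound on the weights is needed.

\begin{condition}\label{cond:rev}
The kernel $\alpha$ is reversible with respect to $\mu$, and every symmetric $v\in L^2(\mu)$ with $\alpha v=v$ is constant.
\end{condition}

Let $\cL=\alpha-1$, and let $\cE(v)=-\langle v,\cL v\rangle$ with domain $\cD=L^2(\mu)$. Define
\begin{equation}\label{eq:I}
I(\nu)=\begin{cases}\cE(\sqrt\theta)&\text{if $\nu=\theta\mu$ with $\theta$ symmetric and $\sqrt\theta\in\cD$},\\ \infty&\text{otherwise}.\end{cases}
\end{equation}
Where it is finite, $I$ equals \eqref{eq:rate}. We call $\lambda$ \emph{admissible} for $f$ in either of two cases:
\begin{enumerate}
\item[(i)] $\lambda$ has a density in $L^2(\mu)$;
\item[(ii)] $\lambda=\delta_x$, each $\alpha(y,\cdot)$ with $y\in[x]$ has a density in $L^2(\mu)$, and $\Pi f(x)$ lies in the support of the law of $\Pi f$ under $\mu$.
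\end{enumerate}

\begin{theorem}\label{thm:ldp}
Assume Condition \ref{cond:rev}. Let $f$ have relatively compact range and let $\lambda$ be admissible for $f$. Then for every $\eps>0$,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\ \sup_{M\in\cM_\eps\cup\{\infty\}}\Big|G^M_T-\inf_{\nu\in\cP(S)}[\varphi(\nu f)+I(\nu)]\Big|\le CL^2\eps.
\end{equation}
Consequently, for every fast family, $\{\eta^{M_T}_Tf\}$ satisfies the LDP whose rate function is the lower semicontinuous regularization of $z\mapsto\inf\{I(\nu):\nu f=z\}$. If $\cX$ is compact and $\lambda$ is admissible for \eqref{eq:embed}, then $\{\eta_T^{M_T}\}$ satisfies the LDP whose rate function $I^\infty$ is the lower semicontinuous regularization of $I$.
\end{theorem}

\begin{remark}
Applied to Example \ref{ex:two}, the last assertion recovers \cite[Theorem 4.1]{DLPD}. In that setting $\alpha_i(x,dy)\le c\,dy$, so detailed balance gives $\alpha_i(x,\cdot)\le c\mu_i/\pi_i(x)$ for almost every $x$. Hence almost every starting point is admissible, and all are if the $\pi_i$ are continuous.
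\end{remark}

\begin{remark}
If the support of $m$ is not compact, the set $\{I\le1\}$ is not tight, because it contains every measure with a symmetric density. No growth condition on $V$ changes this. That is why the noncompact statement is made for observables. It applies to every bounded measurable $f:S\to\R^l$.
\end{remark}

\subsection{Discussion of the assumptions}

Any connected graph of Metropolis swaps leads to the same limit on bounded time intervals \cite{DM,DLPD}. The uniform LDP is more delicate, and \eqref{eq:minor} cannot be replaced by connectedness.

\begin{example}
Let $\cX=\R$, $V(x)=x^2$, $K=3$ and $\alpha(x,\cdot)=\lambda=\mu$. Attempt Metropolis swaps of the pairs $(1,3)$ and $(2,3)$ only, each at rate $a_T=T$. Let $f$ be the indicator of $\{V(x_1)>V(x_2)\}$. Exchanging the first two coordinates increases $\pi$ on this set, so $\Pi f\le1/2$. Thus $\nu f\le1/2$ whenever $I(\nu)<\infty$.

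On the other hand, the initial state satisfies
\[
V(x_2)<V(x_1)\le1,\qquad V(x_3)\ge1+2(\tau_2^{-1}-\tau_3^{-1})^{-1}\log T
\]
with probability $e^{-O(\log T)}$. Both acceptance probabilities are then at most $T^{-2}$, and the process does not move before time $T$ with probability at least $e^{-T-2}$. So $P\{\eta_Tf=1\}\ge e^{-T-o(T)}$, and the LDP of Theorem \ref{thm:ldp} fails.
\end{example}

One also cannot drop both reversibility and the condition $w_*>0$.

\begin{example}
Let $\cX=\{0,1,2,\dots\}$, $m(k)=2^{-k}$, $K=2$, $\tau_1=1/2$ and $\tau_2=1$. Let $V(k)=k^2$ if $k$ is a perfect square and $V(k)=0$ otherwise. Both $\alpha_1$ and $\alpha_2$ fix $0$ and send $k\ge1$ to $k+1$, except that $\alpha_2$ sends the squares to $0$. Start from $(1,0)$. Let $f$ be the indicator of the absorbing state $(0,0)$, and let $\varphi(z)=z$.

Infinite swapping gets past a square $k$ with probability at most $e^{-k^2}$. If it does not, it is absorbed by time $s_k$. For $b\in(0,1)$ this gives
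\[
Ee^{-T\eta_T^\infty f}\le e^{-k^2}+Ee^{-b(T-s_k)}=e^{-k^2}+e^{-bT}(1-b)^{-k}.
\]
Taking $k$ of order $T^{2/3}$ shows that $G^\infty_T\to1$.

With Metropolis swaps at rate $a=T$, the moving particle arrives at each square in the first coordinate with probability at least $1/3$. It then jumps before the next swap attempt with probability $1/(1+T)$. So it passes all the squares up to $2T$ with probability $e^{-o(T)}$. Since $P\{s_{\lfloor2T\rfloor}\le T\}$ is exponentially small, $G_T^{M_T}\to0$.
\end{example}

\section{Diffusion models and the first order correction}\label{sec:diff}

In this section the densities and the swaps are those of Example \ref{ex:adj}.

\subsection{Uniform large deviations for diffusions}

Let $\cX=\R^d$ with Lebesgue measure. Let $V\in C^2(\R^d)$ satisfy the growth condition of \cite{DLPD},
\begin{equation}\label{eq:growth}
\nabla V(y)\cdot y/|y|\to\infty\qquad\text{as }|y|\to\infty.
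\end{equation}
The tempering process now has generator $\cL+aQ$, where
\[
\cL=\sum_{i=1}^K\big(\tau_i\Delta_i-\nabla V(x_i)\cdot\nabla_i\big),\qquad
\cE(v)=\sum_{i=1}^K\tau_i\int|\nabla_iv|^2d\mu,\qquad \cD=H^1(\mu).
\]
The infinite swapping estimate is \eqref{eq:ins}, where, as in \cite[Section 3]{DLPD},
\[
dY_i=-\nabla V(Y_i)\,dt+\sqrt{2\bar\tau_i(Y)}\,dW_i,\qquad
\bar\tau_i(x)=\sum_\sigma w(x_\sigma)\tau_{\sigma^{-1}(i)}.
\]
Define $I$ by \eqref{eq:I} with the present $\cE$ and $\cD$. Recall that the $\tau$-topology on $\cP(S)$ is generated by the maps $\nu\mapsto\nu f$ for bounded measurable $f$. An LDP in this topology refers to sets in the $\sigma$-field generated by the same maps.

\begin{theorem}\label{thm:diff}
Assume \eqref{eq:growth}. Let $\lambda$ be a point mass or have a density in $L^2(\mu)$, and let $a_T\in[0,\infty]$ tend to infinity. Then $\{\eta_T^{a_T}\}$ satisfies the LDP with rate function $I$ in the $\tau$-topology, and hence in the weak topology.
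\end{theorem}

\subsection{The first order correction}

For either the reversible jump model or the diffusion model, and for bounded measurable $f:S\to\R$, let
\begin{equation}\label{eq:Lambda}
\Lambda(f)=\sup_\nu[\nu f-I(\nu)]=\sup\big\{\langle v,fv\rangle-\cE(v):v\in\cD\text{ symmetric},\ \|v\|=1\big\}.
\end{equation}
The two expressions agree because $\cE(|v|)\le\cE(v)$.

\begin{condition}\label{cond:gap}
The last supremum in \eqref{eq:Lambda} is attained at some $u>0$, and it becomes strictly smaller under the additional constraint $v\perp u$.
\end{condition}

For a finite state space this follows from Condition \ref{cond:rev} and the Perron--Frobenius theorem. For diffusions it always holds, by Lemma \ref{lem:diff} below.

\begin{theorem}\label{thm:exp}
Consider either the jump model under Conditions \ref{cond:rev} and \ref{cond:gap}, or the diffusion model under \eqref{eq:growth} and a bound $|\nabla V(y)|\le ce^{c|y|}$. Then $r=(\cL+f-\Lambda(f))u$ belongs to $L^2(\mu)$ and satisfies $\Pi r=0$, and
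\[
\kappa=\langle r,(-Q)^{-1}r\rangle
\]
is finite. If $\lambda$ has a density in $L^2(\mu)$, then as $T\to\infty$ and $a\to\infty$ in any manner, with $a=\infty$ allowed,
\begin{equation}\label{eq:exp}
E\exp\{T\eta^a_Tf\}=\big[(\lambda u)(\mu u)+o(1)\big]\exp\Big\{T\Lambda(f)+(\kappa+o(1))\frac Ta\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
The error $L^2\eps$ in \eqref{eq:lower} and \eqref{eq:main} has the right order in both $L$ and $\eps$. Take $\alpha(x,\cdot)=\mu$ and any $f$ with $|f|\le1$, $\Pi f=0$ and $\|f\|>0$. For the function $Lf$ we have $u=1$, $\Lambda=0$ and $\kappa=L^2\langle f,(-Q)^{-1}f\rangle>0$. Now apply \eqref{eq:exp} with $\varphi(z)=-Lz$.
\end{remark}

\begin{remark}
There are thus two thresholds for the swap rate. The exponential rates of finite and infinite swapping agree as soon as $a_T\to\infty$. If $\kappa>0$, the ratio of the exponential moments tends to one only when $a_T/T\to\infty$. If $T/a_T\to b$, the ratio tends to $e^{\kappa b}$.
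\end{remark}

\section{Appendix}

\subsection{Preliminary results}

Fix $M\in\cM_\eps$. By \eqref{eq:minor}, $M_{s,s+\eps}=\frac12(\Pi+R)$ for a Markov kernel $R$ with $\Pi R=R\Pi=\Pi$. Multiplying such kernels gives $M_{s,t}=(1-2^{-k})\Pi+2^{-k}R'$, where $k=\lfloor(t-s)/\eps\rfloor$ and $R'$ has the same properties. In particular $R'$ preserves $\mu$, and $M_{s,t}-\Pi=2^{-k}R'(1-\Pi)$. Hence
\begin{equation}\label{eq:mix}
\|M_{s,t}-\Pi\|_{L^2\to L^2}\le2^{-k},\qquad \sup|M_{s,t}g|\le2^{-k}\sup|g|\quad\text{if }\Pi g=0.
\end{equation}
Note also that $\int_0^\infty2^{-\lfloor t/\eps\rfloor}dt=2\eps$.

\subsubsection{Decoupling the end point}

The first lemma separates the end point of a swap path from its time integral. It uses the splitting technique of \cite{Num}, read backward from the end of the interval. Let $J$ have the law $P\{J=j\}=2^{-j}$, $j\ge1$, and put
\[
\rho_-(t)=E[e^{-2L\eps J};\eps J\le t],\qquad
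\rho_+(t)=Ee^{2L\eps J}+w_*^{-1}2^{-\lfloor t/\eps\rfloor}e^{2Lt}.
\]

\begin{lemma}\label{lem:split}
Let $\xi$ be the mechanism started from $x$ at time $s$, and let $A=\int_s^{s+t}f(\xi(r))dr$. If $\Phi:H\to\R$ is $L$-Lipschitz and $y\in[x]$, then
\[
\rho_-(t)\le\frac{E[e^{\Phi(A)};\xi(s+t)=y]}{\Pi(x,y)\,Ee^{\Phi(A)}}\le\rho_+(t).
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor t/\eps\rfloor$ and $b_j=s+t-j\eps$. For $1\le j\le k$ write $M_j=M_{b_j,b_{j-1}}=\frac12(\Pi+R_j)$. Given $\xi$, toss $k$ independent coins. The $j$th shows heads with probability $\Pi(z,z')/(2M_j(z,z'))$, where $z=\xi(b_j)$ and $z'=\xi(b_{j-1})$. Let $B_j$ be the event that $j$ is the smallest index showing heads.

Given the path up to time $b_j$, with $\xi(b_j)=z$, the event $B_j\cap\{\xi(s+t)=y\}$ has probability
\[
2^{-j}\,\Pi R_{j-1}\cdots R_1(z,y)=2^{-j}\,\Pi(x,y).
\]
With $A_j=\int_s^{b_j}f(\xi(r))dr$ it follows that
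\[
E[e^{\Phi(A_j)};B_j,\ \xi(s+t)=y]=2^{-j}\,\Pi(x,y)\,Ee^{\Phi(A_j)}.
\]
Since $|A-A_j|\le j\eps$, replacing $A_j$ by $A$ changes each side by a factor between $e^{-Lj\eps}$ and $e^{Lj\eps}$. Summing over $j\le k$ gives the lower bound and the first term of the upper bound.

The event that no coin shows heads has probability $2^{-k}$. Since $|A|\le t$, its contribution is at most $2^{-k}e^{2Lt}Ee^{\Phi(A)}$. Finally, $\Pi(x,y)\ge w_*$.
\end{proof}

\subsubsection{Fluctuations within orbits}

\begin{lemma}\label{lem:fluct}
Fix times $0=s_0<\dots<s_{n+1}=T$ and points $x^0,\dots,x^n$. Let $\xi_i$ be independent copies of the mechanism started from $x^i$ at time $s_i$, and let
\[
D=\sum_{i=0}^n\int_{s_i}^{s_{i+1}}(f-\Pi f)(\xi_i(t))\,dt.
\]
Then $LE|D|\le\log Ee^{L|D|}\le4L\eps(n+1)+CL^2\eps T+CL\sqrt{\eps T}$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's. The function $g=f-\Pi f$ satisfies $|g|\le2$ and $\Pi g=0$. By \eqref{eq:mix}, the conditional expectation of $\int_r^{s_{i+1}}g(\xi_i(t))dt$ given the past at time $r$ has norm at most $4\eps$. In particular $|ED|\le4\eps(n+1)$.

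Let $t_i=s_{i+1}-s_i$, and cut the $i$th interval into $\lceil t_i/\eps\rceil$ equal pieces. Revealing the paths one piece at a time writes $D-ED$ as a sum of martingale differences. Those from the $i$th interval are bounded by $2\eps+4\eps+4\eps$, and also by $4t_i$. The squares of these bounds add up to at most $b^2=200\eps T$.

A martingale in a Hilbert space that starts at zero and has such increments has norm at least $r$ with probability at most $2e^{-r^2/(2b^2)}$ \cite[Theorem 3.5]{Pin}. Therefore
\[
Ee^{L|D-ED|}\le1+2L\int_0^\infty e^{Lr-r^2/(2b^2)}dr\le1+6Lb\,e^{L^2b^2/2}\le e^{6Lb+L^2b^2/2}.\qedhere
\]
\end{proof}

\subsubsection{Holding times under a Lipschitz tilt}

The next lemma says that a Lipschitz tilt cannot create many short holding times. In it $|\cdot|$ denotes the $\ell^1$ norm.

\begin{lemma}\label{lem:simplex}
Let $n\ge1$ and $\Delta=\{(t_0,\dots,t_n)\in[0,\infty)^{n+1}:|t|=T\}$. Let $\Phi:\Delta\to\R$ be $L$-Lipschitz. Let $P_\Phi$ have density proportional to $e^\Phi$ with respect to the uniform distribution on $\Delta$.
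\begin{enumerate}
\item[(a)] For $\zeta\in[0,\infty)^{n+1}$,
\[
P_\Phi\{t_i\ge\zeta_i\text{ for all }i\}\ge(1-|\zeta|/T)_+^n\,e^{-2L|\zeta|}.
\]
\item[(b)] For $\beta>2L$ and any set $B\subset\{0,\dots,n-1\}$ with $k$ elements,
\[
E_\Phi\prod_{i\in B}e^{-\beta t_i}\le\Big(\frac{n/T+2L}{\beta-2L}\Big)^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) assume $|\zeta|<T$. The map $t\mapsto\zeta+(1-|\zeta|/T)t$ takes $\Delta$ onto the event in question. It has Jacobian $(1-|\zeta|/T)^n$ and moves each point by at most $2|\zeta|$.

For (b), the density of $z=(t_i)_{i\in B}$ on $\{|z|\le T\}$ has the form
\[
p(z)=c\,(1-|z|/T)^{n-k}\int e^{\Phi(z,(T-|z|)\omega)}\,d\omega,
\]
where $\omega$ is uniform on the unit simplex of the other coordinates. The point $(z,(T-|z|)\omega)$ is at distance $2|z|$ from $(0,T\omega)$. Since $e^{-2L|z|}\ge(1-|z|/T)^{2LT}$, we get
\[
p(0)(1-|z|/T)^{\varrho}\le p(z)\le p(0)e^{2L|z|},\qquad \varrho=n-k+2LT.
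\]
The integral of $(1-|z|/T)^\varrho$ over $\{z\ge0:|z|\le T\}$ is $T^k/[(\varrho+1)\cdots(\varrho+k)]$. So the left inequality gives $p(0)\le(n/T+2L)^k$. Now integrate the right inequality against $e^{-\beta|z|}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

We always have $|G^M_T-G^\infty_T|\le2L$. We may therefore assume that $L\eps\le c_0$ when proving \eqref{eq:upper}, and that $L\eps/w_*\le c_0$ when proving \eqref{eq:lower}. Here $c_0$ is a small absolute constant.

\subsubsection{A representation}

Let $n$ be the number of Poisson points in $(0,T)$. Reset $s_{n+1}=T$ and put $t_i=s_{i+1}-s_i$. Given $n$, the vector $(t_0,\dots,t_n)$ is uniform on $\Delta$. The function $\Psi(z)=-T\varphi(z/T)$ is $L$-Lipschitz. Let
\[
U=\sum_{i=0}^nt_i\,\Pi f(x^i),\qquad Z^M=e^{-TG_T^M},\qquad Z^\infty=e^{-TG^\infty_T}.
\]
Then $Z^\infty$ is the expectation of $e^{\Psi(U)}$ in the infinite swapping model. With $\xi_i$ and $D$ as in Lemma \ref{lem:fluct}, $Z^M$ is the average over the Poisson points of
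\[
\int\lambda(dx^0)\sum_{y^0\in[x^0]}\int\alpha(y^0,dx^1)\cdots\sum_{y^{n-1}\in[x^{n-1}]}\int\alpha(y^{n-1},dx^n)\,
E\big[e^{\Psi(U+D)};\ \xi_i(s_{i+1})=y^i,\ i<n\big].
\]

Since $U+D=\sum_i\int_{s_i}^{s_{i+1}}f(\xi_i(t))dt$, we can apply Lemma \ref{lem:split} to $\xi_0,\dots,\xi_{n-1}$ in turn, each time holding the other paths fixed. This replaces the $i$th constraint by the factor $\rho_\pm(t_i)\Pi(x^i,y^i)$. The kernels $\Pi$ and $\alpha$ then combine into the law of the infinite swapping chain. Next, Lemma \ref{lem:fluct} removes $D$, because $e^{-LE|D|}\le Ee^{\Psi(U+D)-\Psi(U)}\le Ee^{L|D|}$.

Let $\tilde P$ be the law of the infinite swapping model reweighted by $e^{\Psi(U)}/Z^\infty$. With $\delta=CL^2\eps T+CL\sqrt{\eps T}$, we have shown that
\begin{equation}\label{eq:rep}
e^{-\delta}\,\tilde E\Big[e^{-4L\eps n}\prod_{i<n}\rho_-(t_i)\Big]\le\frac{Z^M}{Z^\infty}\le e^{\delta}\,\tilde E\Big[e^{4L\eps n}\prod_{i<n}\rho_+(t_i)\Big].
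\end{equation}

We need two facts about $\tilde P$. First, given $n\ge1$ and the chain $\{x^i\}$, the holding times have the law $P_\Phi$ with $\Phi(t)=\Psi(U)$. This function is $L$-Lipschitz on $\Delta$ because $|\Pi f|\le1$. Second, $|U|\le T$, so the reweighting factor is at most $e^{2LT}$. Hence
\begin{equation}\label{eq:tail}
\tilde P\{n=k\}\le e^{2LT}\Big(\frac{eT}{k}\Big)^k\le\Big(\frac{e^2LT}{k}\Big)^k\qquad\text{for }k\ge2LT.
\end{equation}
For $k\ge30LT$ the last bound is at most $4^{-k}$. Thus $\tilde En^2\le CL^2T^2$.

\subsubsection{Upper bound}

Let $\zeta=(\eps J_0,\dots,\eps J_{n-1},0)$, where the $J_i$ are independent copies of $J$. Then $E|\zeta|=2\eps n$. For $n\ge1$ the function $r\mapsto(1-r/T)_+^ne^{-4Lr}$ is convex. Lemma \ref{lem:simplex}(a) and Jensen's inequality give
\[
E_\Phi\prod_{i<n}\rho_-(t_i)\ge E\big[(1-|\zeta|/T)_+^ne^{-4L|\zeta|}\big]\ge(1-2\eps n/T)_+^n\,e^{-8L\eps n}.
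\]
On the event $\Gamma=\{n\le T/(4\eps)\}$ the right side is at least $\exp\{-4\eps n^2/T-8L\eps n\}$. This bound also holds for the empty product when $n=0$. Moreover $\tilde P(\Gamma^c)\le CL^2\eps^2\le1/2$. Applying Jensen's inequality under $\tilde P(\cdot\,|\,\Gamma)$ to \eqref{eq:rep}, we obtain
\[
\log\frac{Z^M}{Z^\infty}\ge-\delta+\log\tilde P(\Gamma)-2\tilde E\big[4\eps n^2/T+12L\eps n\big]\ge-\delta-CL^2\eps T.
\]
This is \eqref{eq:upper}.

\subsubsection{Lower bound}

Let $\beta=\eps^{-1}\log2-2L$. For small $c_0$ we have $\beta-2L\ge1/(2\eps)$ and
\[
\rho_+(t)\le1+CL\eps+2w_*^{-1}e^{-\beta t}.
\]
Expand the product and apply Lemma \ref{lem:simplex}(b) to each term. This gives
\[
e^{4L\eps n}E_\Phi\prod_{i<n}\rho_+(t_i)\le N_n,\qquad
N_k=\Big[1+\vartheta\Big(1+\frac k{LT}\Big)\Big]^k,\qquad \vartheta=\frac{CL\eps}{w_*}.
\]
We may assume $\vartheta\le1/60$. If $k\le30LT$, then $N_k\le e^{930\vartheta LT}$. If $k>30LT$, then $N_k-1\le k(k+1)\vartheta N_k$, and by \eqref{eq:tail}
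\[
\tilde P\{n=k\}\,N_k\le(e^2/30+2e^2\vartheta)^k\le2^{-k}.
\]
Combining the two cases,
\[
\tilde EN_n\le e^{930\vartheta LT}+\vartheta\sum_{k\ge1}k(k+1)2^{-k}=e^{930\vartheta LT}+8\vartheta\le e^{938\vartheta LT}.
\]
Inserting this in \eqref{eq:rep} proves \eqref{eq:lower}.\qed

\subsection{Proof of Theorem \ref{thm:ldp}}

Let $G^*$ be the infimum in \eqref{eq:main}. Since $I\ge0$ and $I(\mu)=0$, we have $|G^M_T-G^*|\le2L$. So we may assume $L\eps\le1/16$.

We may also assume $H=\R^l$. Indeed, for any $\delta>0$ some finite dimensional orthogonal projection of $f$ is uniformly within $\delta$ of $f$. Passing to it preserves admissibility and changes $G^M_T$ and $G^*$ by at most $L\delta$.

\subsubsection{Lower bound}

Fix $M\in\cM_\eps$. Let $g=p\cdot f$ with $|p|\le L$, and let $\Lambda=\Lambda(g)$ be as in \eqref{eq:Lambda}. The operator $\cA=\alpha-1+g-\Lambda$ is self-adjoint, with $\|\cA\|\le4L$ and $\Pi\cA\Pi\le0$. The function
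\[
h(s,x)=E\Big[\exp\int_s^T(g(X(t))-\Lambda)\,dt\ \Big|\ X(s)=x\Big]
\]
is bounded and satisfies Duhamel's formula $h(s)=1+\int_s^TM_{s,t}\cA h(t)\,dt$.

Put $h_0=\Pi h$ and $h_1=h-h_0$. Since $\Pi M_{s,t}=\Pi$, we have $h_0(s)=1+\int_s^T\Pi\cA h(t)\,dt$. Solving this for $h_0$, and subtracting it from the formula for $h$, gives
\[
h_0(s)=e^{(T-s)\Pi\cA\Pi}1+\int_s^Te^{(t-s)\Pi\cA\Pi}\,\Pi\cA h_1(t)\,dt,\qquad
h_1(s)=\int_s^T(M_{s,t}-\Pi)\cA h(t)\,dt.
\]
Let $m_j(s)=\sup_{s\le t\le T}\|h_j(t)\|$. The second identity and \eqref{eq:mix} give $m_1\le8L\eps(m_0+m_1)$, so $m_1\le16L\eps\,m_0\le m_0$. The exponentials in the first identity are contractions, so $m_0(s)\le1+64L^2\eps\int_s^Tm_0(t)\,dt$. By Gronwall's inequality,
\begin{equation}\label{eq:L2}
\|h(s)\|\le2e^{64L^2\eps T},\qquad0\le s\le T.
\end{equation}

We claim that for $T\ge1$
\begin{equation}\label{eq:mgf}
E\exp\{T[\,p\cdot\eta_T^Mf-\Lambda(p\cdot f)]\}\le c_\lambda Te^{CL^2\eps T},
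\end{equation}
where $c_\lambda$ does not depend on $p$, $M$ or $T$. In case (i) of admissibility this follows from \eqref{eq:L2} and the Cauchy--Schwarz inequality.

In case (ii), the symmetric set $\{\Pi g>\Pi g(x)-\delta\}$ has positive measure for every $\delta>0$. Take for $\nu$ the measure $\mu$ conditioned on this set. Since $I(\nu)\le1$, letting $\delta\to0$ gives $\Lambda\ge\Pi g(x)-1$. Let $\xi$ be the mechanism started from $x$ at time $0$. For $t\le T$, Lemma \ref{lem:fluct} with $n=0$ shows that
\[
F(t)=e^{-t}E\exp\int_0^t(g(\xi(r))-\Lambda)\,dr\le Ce^{CL^2\eps T}.
\]
Conditioning on the first Poisson point gives
\[
h(0,x)\le F(T)+\int_0^TF(t)\max_{y\in[x]}\int h(t,z)\,\alpha(y,dz)\,dt.
\]
Now \eqref{eq:mgf} follows from \eqref{eq:L2}.

It remains to pass to nonlinear $\varphi$. The function $I$ is convex, by \eqref{eq:rate}. Since the ball $\{|p|\le L\}$ is compact, the minimax theorem gives
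\[
\sup_{|p|\le L}[\,p\cdot z-\Lambda(p\cdot f)]=\inf_\nu[L|z-\nu f|+I(\nu)]\ge G^*-\varphi(z).
\]
For $|z|\le1$ the expression under the supremum is $2$-Lipschitz in $p$. Take a $1/T$-net of the ball with at most $(1+2LT)^l$ points. Then
\[
e^{-T\varphi(z)}\le e^{2-TG^*}\sum_{p\text{ in the net}}e^{T[p\cdot z-\Lambda(p\cdot f)]}.
\]
Setting $z=\eta^M_Tf$ and using \eqref{eq:mgf}, we conclude that
\begin{equation}\label{eq:LB}
\liminf_{T\to\infty}\inf_{M\in\cM_\eps}G^M_T\ge G^*-CL^2\eps.
\end{equation}

\subsubsection{Upper bound}

By Theorem \ref{thm:finite} only the infinite swapping process has to be considered. For it we use the classical change of measure of \cite{DV,FT}. Realize $Y$ with the kernel $\bar\alpha=\Pi\alpha\Pi$, which is reversible for $\mu$. If $\bar\alpha v=v$, then $v$ is symmetric and $\langle v,\alpha v\rangle=\|v\|^2$. So $\alpha v=v$, and $v$ is constant.

Let $u$ be a symmetric unit vector, bounded above and away from zero. Let $P^u$ be the law of the process with jump intensity $\bar\alpha(x,dy)u(y)/u(x)$. On $[0,T]$,
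\[
\frac{dP^u}{dP}=\frac{u(Y(T))}{u(Y(0))}\exp\int_0^T\Big(1-\frac{\bar\alpha u}{u}\Big)(Y(t))\,dt.
\]
The new process is reversible for $u^2\mu$. It is ergodic because its Dirichlet form is comparable to that of $\bar\alpha$. By admissibility its law is absolutely continuous with respect to $\mu$, either initially or after the first jump. So by the ergodic theorem, $P^u$-almost surely,
\[
\eta^\infty_Tf\to\mu(u^2f),\qquad\frac1T\log\frac{dP^u}{dP}\to\cE(u).
\]
Jensen's inequality gives $G_T^\infty\le E^u[\varphi(\eta^\infty_Tf)+T^{-1}\log(dP^u/dP)]$. By bounded convergence, $\limsup_TG^\infty_T\le\varphi(\mu(u^2f))+\cE(u)$. The right side is continuous in $u\in L^2(\mu)$, and the functions considered are dense among nonnegative symmetric unit vectors. Hence
\begin{equation}\label{eq:UB}
\limsup_{T\to\infty}G^\infty_T\le G^*.
\end{equation}

\subsubsection{Combining the bounds}

Inequality \eqref{eq:upper} does not involve $w_*$. It carries \eqref{eq:UB} over to all $M\in\cM_\eps$. It also carries \eqref{eq:LB} over to $M=\infty$, since $\cM_\eps$ is not empty (resample from $\Pi$ at rate $1/\eps$). This proves \eqref{eq:main}.

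The classes $\cM_\eps$ increase with $\eps$, so $G_T^{M_T}\to G^*$ for every fast family. The variables $\eta_T^{M_T}f$ lie in the closed convex hull of the range of $f$. This set is compact, and Lipschitz functions are dense among the continuous functions on it. So the Laplace principle holds, and with it the LDP \cite[Theorem 1.2.3]{DE}. The last assertion of the theorem is the case \eqref{eq:embed}.\qed

\subsection{Proofs of Theorems \ref{thm:diff} and \ref{thm:exp}}

Fix a bounded measurable $f:S\to\R$ and let $\Lambda=\Lambda(f)$. On $\cD$ define the quadratic forms
\[
q(v)=\cE(v)+\langle v,(\Lambda-f)v\rangle,\qquad \cE_1(v)=-\langle v,Qv\rangle,\qquad q_a=q+a\cE_1.
\]
Then $q\ge0$ on symmetric functions. A maximizer $u$ in \eqref{eq:Lambda} satisfies $q(u,v)=0$ for all symmetric $v\in\cD$. The operator $Q$ is bounded and self-adjoint, and $Q\Pi=0$. By Example \ref{ex:adj} and \eqref{eq:mix}, there is $\gamma>0$ such that
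\begin{equation}\label{eq:Qgap}
\cE_1(v)\ge\gamma\|v-\Pi v\|^2.
\end{equation}
In particular $-Q$ has a bounded inverse on the kernel of $\Pi$.

In both models the Dirichlet form of $Y$, restricted to symmetric functions, is $\cE$. For jumps this is clear from the kernel $\bar\alpha$. For diffusions let $\bar\pi(x)=\sum_\sigma\pi(x_\sigma)/K!$. Then $\nabla_i(\bar\tau_i\bar\pi)=-\bar\pi\nabla V(x_i)$, so $Y$ has the Dirichlet form $\sum_i\int\bar\tau_i|\nabla_iv|^2\bar\pi\,dx$ on $L^2(\bar\pi\,dx)$. For symmetric $v$ a change of variables turns this into $\cE(v)$.

\subsubsection{Estimates for the diffusion}

\begin{lemma}\label{lem:diff}
Assume \eqref{eq:growth}.
\begin{enumerate}
\item[(a)] The embedding of $\cD$ in $L^2(\mu)$ is compact, and Condition \ref{cond:gap} holds.
\item[(b)] If $|\nabla V(y)|\le ce^{c|y|}$, then $u$ is in the domain of $\cL$.
\item[(c)] From any starting point, the law of $X(1)$ has a density with respect to $\mu$ that is bounded in $L^2(\mu)$ uniformly in $a<\infty$. The law of $Y(1)$ has a square integrable density with respect to $\bar\pi\,dx$.
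\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h(x)=\exp\sum_i(1+|x_i|^2)^{1/2}$ and $W=-\cL h/h$. By \eqref{eq:growth}, $W$ is bounded below and tends to infinity with $|x|$. For $v\in C_c^\infty$, integration by parts gives
\[
\cE(v)-\int Wv^2d\mu=\sum_i\tau_i\int h^2|\nabla_i(v/h)|^2d\mu\ge0.
\]
Since $C_c^\infty$ is dense in $\cD$, Fatou's lemma yields
\begin{equation}\label{eq:W}
\int Wv^2d\mu\le\cE(v),\qquad v\in\cD.
\end{equation}
Together with Rellich's theorem this gives compactness. So the supremum in \eqref{eq:Lambda} is attained, with or without an orthogonality constraint.

Averaging test functions over permutations shows that every maximizer is a weak solution on $\R^{dK}$ of
\begin{equation}\label{eq:pde}
\sum_i\nabla_i\cdot(\bar\tau_i\bar\pi\nabla_iu)+(\Pi f-\Lambda)\bar\pi u=0.
\end{equation}
It is therefore continuous. Its absolute value is also a maximizer, and is positive by Harnack's inequality. So every maximizer has constant sign, and no two are orthogonal. This is Condition \ref{cond:gap}.

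(b) We first use Agmon's weighted estimate \cite{Agm}. For $b,N>0$ let $\psi=b|x|\wedge N$, which is symmetric. From $q(u,e^{2\psi}u)=0$ we get
\[
q(e^\psi u)=\sum_i\tau_i\int|\nabla_i\psi|^2e^{2\psi}u^2d\mu\le\tau_Kb^2\|e^\psi u\|^2.
\]
By \eqref{eq:W}, $\int(W-2\sup|f|-\tau_Kb^2)e^{2\psi}u^2d\mu\le0$. The factor in parentheses exceeds one outside a ball that does not depend on $N$. Letting $N\to\infty$ gives $\int e^{2b|x|}u^2d\mu<\infty$ for every $b$.

Now cover each shell $\{k\le|x|<k+1\}$ by balls $B$ of radius $\varrho=e^{-ck}$ whose doubles $2B$ have bounded overlap. On $2B$ the gradients of $\log\pi$, $\log\bar\pi$ and $\log(\bar\tau_i\bar\pi)$ are $O(1/\varrho)$. Rescale $B$ to unit size and divide \eqref{eq:pde} by the value of $\bar\pi$ at the center. The leading coefficients are then elliptic and Lipschitz, and the remaining coefficient is bounded, uniformly in $B$. Caccioppoli's inequality and the interior $H^2$ estimate \cite[Theorem 8.8]{GT} give
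\[
\int_B|\cL u|^2d\mu\le c_1\int_B\big(|\nabla^2u|^2+\varrho^{-2}|\nabla u|^2\big)d\mu\le c_2\varrho^{-4}\int_{2B}u^2d\mu,
\]
with constants independent of $B$. Summing over the balls, $\int|\cL u|^2d\mu\le c_3\int e^{4c|x|}u^2d\mu<\infty$. Since $u\in\cD$ and $C_c^\infty$ is dense in $\cD$, this proves (b).

(c) Let $v\ge0$ be bounded and continuous. Then $h(t,x)=E_xv(X(t))$ is a bounded, continuous, nonnegative weak solution of $\partial_th=\cL h+aQh$, and $\|h(t)\|\le\|v\|$. Moser's proof of local boundedness \cite{Mos} uses the equation only by testing it against $\chi^2h^{p-1}$, where $p\ge2$ and $\chi$ is a cutoff. Work on balls centered at the origin, with radial cutoffs. These are symmetric, so by detailed balance
\[
\langle Qh,\chi^2h^{p-1}\rangle=-\frac12\sum_{i<K}\int g_i\chi^2\,[h(x^{(i)})-h(x)]\,[h^{p-1}(x^{(i)})-h^{p-1}(x)]\,d\mu\le0.
\]
The swap term can thus be discarded, and the iteration is the same as for $a=0$. It gives $\sup_{|x|\le R}h(1,x)\le c_R\|v\|$ with $c_R$ independent of $a$. The first assertion follows by duality. The same argument applies to the generator of $Y$, which has no swap term.
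\end{proof}

\subsubsection{The principal eigenvalue}

The limit $a\to\infty$ of $q_a$ is a large coupling limit, for which corrections of order $1/a$ are familiar \cite{Bra,Kat}. We give a direct argument. First, there are $\omega>0$ and $a_0<\infty$ such that
\begin{equation}\label{eq:coercive}
q_{a_0}(v)\ge\omega\|v\|^2\qquad\text{for all }v\in\cD\text{ with }v\perp u.
\end{equation}
To prove this, use Condition \ref{cond:gap} to choose $\omega$ with $q(v)\ge2\omega\|v\|^2$ for symmetric $v\perp u$. In the jump model $q$ is bounded. So for some $c$ and all $v\perp u$ we have $q(v)\ge\omega\|\Pi v\|^2-c\|v-\Pi v\|^2$, and \eqref{eq:Qgap} gives \eqref{eq:coercive}.

In the diffusion model, suppose there are unit vectors $v_a\perp u$ with $q_a(v_a)\le\omega$ and $a\to\infty$. By Lemma \ref{lem:diff}(a) and \eqref{eq:Qgap}, a subsequence converges in $L^2(\mu)$ to a symmetric unit vector $v\perp u$. By lower semicontinuity $q(v)\le\omega$, a contradiction.

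Let $H_a$ be the self-adjoint operator associated with $q_a$, for $a>a_0$. We have $q_a(u)=0$. By \eqref{eq:coercive} and the min-max principle, the spectrum of $H_a$ below $\omega$ consists of one simple eigenvalue $-\delta_a\le0$. Let $u_a$ be a unit eigenvector with $\langle u_a,u\rangle>0$.

Suppose that $u$ is in the domain of $\cL$. This is automatic for jumps, and for diffusions it holds under the hypothesis of Lemma \ref{lem:diff}(b). Then $q_a(u,h)=-\langle r,h\rangle$ for all $h\in\cD$. Hence $\Pi r=0$ and
\[
\kappa=\sup_{h\in\cD}[2\langle r,h\rangle-\cE_1(h)]<\infty.
\]
A multiple of $u_a$ has the form $u+h$ with $h\perp u$. By \eqref{eq:coercive},
\[
\delta_a\le-q_a(u+h)=2\langle r,h\rangle-q_a(h)\le2\langle r,h\rangle-(a-a_0)\cE_1(h)\le\frac{\kappa}{a-a_0}.
\]
Conversely, for fixed $h\in\cD$ the trial function $u+h/a$ gives
\[
a\delta_a\ge\frac{2\langle r,h\rangle-\cE_1(h)-q(h)/a}{\|u+h/a\|^2}.
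\]
Letting $a\to\infty$ and optimizing over $h$, we conclude that $a\delta_a\to\kappa$.

For diffusions, $\delta_a\to0$ holds under \eqref{eq:growth} alone. Indeed $\delta_a$ is nonincreasing, and as above a subsequence of $u_a$ converges to a symmetric $v$ with $0\le q(v)\le-\lim\delta_a$.

In all cases the spectral theorem gives $0=q_a(u)\ge-\delta_a+\omega(1-\langle u,u_a\rangle^2)$. Therefore $u_a\to u$ in $L^2(\mu)$.

\subsubsection{Completing the proofs}

Let $\lambda$ have the density $\lambda'\in L^2(\mu)$. By the Feynman--Kac formula,
\begin{align}
e^{-T\Lambda}Ee^{T\eta_T^af}=\langle\lambda',e^{-TH_a}1\rangle
&=e^{T\delta_a}\langle\lambda',u_a\rangle\langle u_a,1\rangle+O(\|\lambda'\|e^{-\omega T})\notag\\
&=e^{T\delta_a}\big[(\lambda u)(\mu u)+o(1)\big].\label{eq:FK}
\end{align}
The $o(1)$ is uniform over densities in a bounded subset of $L^2(\mu)$. For $a=\infty$ the same computation applies on the symmetric functions, with $\delta_\infty=0$ and $u_\infty=u$. Since $a\delta_a\to\kappa$, Theorem \ref{thm:exp} follows.

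For Theorem \ref{thm:diff}, \eqref{eq:FK} and $\delta_a\to0$ give
\begin{equation}\label{eq:GE}
\lim_{T\to\infty}\frac1T\log E\exp\{T\eta_T^{a_T}f\}=\Lambda(f)
\end{equation}
for every bounded measurable $f$. If $\lambda$ is a point mass, discard the interval $[0,1]$, which changes the expectation by a bounded factor, and use Lemma \ref{lem:diff}(c). The laws $\lambda_a$ at time one satisfy $\lambda_a\{u\le\delta\}\le c\,\mu\{u\le\delta\}^{1/2}$ for all $\delta>0$. Since $u>0$, it follows that $\inf_a\lambda_au>0$. So \eqref{eq:GE} holds in this case too.

Because $\Lambda(f)$ is a simple isolated eigenvalue for every $f$, it is differentiable along finite dimensional families of bounded functions \cite[Chapter VII]{Kat}. By the projective limit form of the G\"artner--Ellis theorem \cite[Corollary 4.6.11]{DZ}, this property and \eqref{eq:GE} imply an LDP in the algebraic dual of the bounded measurable functions. Its rate function is the Legendre transform of $\Lambda$.

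The function $I$ is convex, being a Fisher information restricted to a convex set. By Lemma \ref{lem:diff}(a) its level sets are compact in total variation. Its extension by $+\infty$ to the algebraic dual is therefore convex and lower semicontinuous. By \eqref{eq:Lambda} and convex duality, this extension is the Legendre transform of $\Lambda$. It is infinite off $\cP(S)$, so the LDP restricts to $\cP(S)$, where the induced topology is the $\tau$-topology. This proves Theorem \ref{thm:diff}.\qed

\begin{thebibliography}{99}
\small

\bibitem{Agm} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BB} G.~Basile and L.~Bertini, \emph{Donsker--Varadhan asymptotics for degenerate jump Markov processes}, ALEA Lat. Am. J. Probab. Math. Stat., 12 (2015); arXiv:1310.5829.

\bibitem{Bra} J.~F. Brasche, \emph{On large coupling convergence within trace ideals}, Methods Funct. Anal. Topology, 20 (2014), pp.~3--9.

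\bibitem{CCDPW} Y.~Chen, J.~Chen, J.~Dong, J.~Peng, and Z.~Wang, \emph{Accelerating nonconvex learning via replica exchange Langevin diffusion}, arXiv:2007.01990.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DM} J.~J. D\'iaz-P\'erez and R.~Mulet, \emph{Swapping and switching for Markov processes: symmetrisation and fast-exchange limits}, arXiv:2607.14266.

\bibitem{DDN} J.~D. Doll, P.~Dupuis, and P.~Nyquist, \emph{A large deviations analysis of certain qualitative properties of parallel tempering and infinite swapping algorithms}, Appl. Math. Optim., 78 (2018), pp.~103--144.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math., 28 (1975), pp.~1--47.

\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.

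\bibitem{DL} P.~Dupuis and Y.~Liu, \emph{On the large deviation rate function for the empirical measures of reversible jump Markov processes}, Ann. Probab., 43 (2015), pp.~1121--1156.

\bibitem{DLPD} P.~Dupuis, Y.~Liu, N.~Plattner, and J.~D. Doll, \emph{On the infinite swapping limit for parallel tempering}, Multiscale Model. Simul., 10 (2012), pp.~986--1022; arXiv:1110.4984.

\bibitem{DW} P.~Dupuis and G.-J. Wu, \emph{Analysis and optimization of certain parallel Monte Carlo methods in the low temperature limit}, arXiv:2011.05423.

\bibitem{ED} D.~J. Earl and M.~W. Deem, \emph{Parallel tempering: theory, applications, and new perspectives}, Phys. Chem. Chem. Phys., 7 (2005), pp.~3910--3916.

\bibitem{FT} M.~Fukushima and M.~Takeda, \emph{A transformation of a symmetric Markov process and the Donsker--Varadhan theory}, Osaka J. Math., 21 (1984), pp.~311--326.

\bibitem{Gey} C.~J. Geyer, \emph{Markov chain Monte Carlo maximum likelihood}, in Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface, 1991, pp.~156--163.

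\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Kat} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LV} J.~Lu and E.~Vanden-Eijnden, \emph{Methodological and computational aspects of parallel tempering methods in the infinite swapping limit}, J. Stat. Phys., 174 (2019), pp.~715--733.

\bibitem{Mos} J.~Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math., 17 (1964), pp.~101--134.

\bibitem{Num} E.~Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete, 43 (1978), pp.~309--318.

\bibitem{Pin} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab., 22 (1994), pp.~1679--1706.

\bibitem{Wu} L.~Wu, \emph{Uniformly integrable operators and large deviations for Markov processes}, J. Funct. Anal., 172 (2000), pp.~301--376.

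\end{thebibliography}

\end{document}
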